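# Finiteness and Regularity of Entropy-Regularized Equilibria in Every Markov Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy-regularized equilibria, known in normal-form games as logit quantal response equilibria, are the rest points of many multi-agent learning algorithms. By a classical theorem, their number is finite and odd in almost every normal-form game at almost every temperature. We ask whether any game has to be excluded, and prove that none does. Every finite discounted Markov game has finitely many regularized equilibria at every positive temperature. At all but finitely many temperatures, they are nondegenerate and odd in number. The proof is unconditional and rests on Ax's theorem from transcendence theory. Assuming Schanuel's conjecture, we also show that in a game with rational data, every rational exceptional temperature is an eigenvalue of one explicit matrix. As an unconditional application, the last iterate of independent natural policy gradient converges linearly in every potential game at all but finitely many temperatures. We obtain corresponding results for cooperative Markov games and mean-field variational inference.

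## 1 Introduction

A basic theorem of game theory says that almost every finite game has a finite and odd number of Nash equilibria; see Harsanyi (1973). McKelvey and Palfrey (1995) proved a counterpart for logit equilibria, in which each player receives an entropy bonus weighted by a temperature $\tau>0$. In almost every normal-form game, their number is odd for almost every $\tau$. These equilibria are the targets of Boltzmann Q-learning, logit fictitious play and entropy-regularized policy optimization. A theorem about almost every game, however, gives no guarantee for a particular one. It also misses the games most often studied in learning, since potential games, cooperative games and symmetric games each form a null set.

The gap shows in the known convergence results. Hofbauer and Sandholm (2002) proved that stochastic fictitious play in a potential game approaches a *connected set* of equilibria. To obtain a single linearly stable limit, they assume that all equilibria are hyperbolic. Leonardos and Piliouras (2022) likewise prove that smooth Q-learning approaches a connected set. As for rates, entropy regularization yields linear convergence for a single agent (Mei et al., 2020) and in two-player zero-sum games (Cen et al., 2021), where the equilibrium is unique. In potential games, Cen et al. (2022) prove a sublinear rate for independent natural policy gradient. The linear rate of Sun et al. (2024) needs a sufficiently high temperature.

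This leads to a question that, to our knowledge, has been open even for normal-form games: *Does entropy regularization make the equilibria of every game isolated and, at typical temperatures, nondegenerate?* We answer it affirmatively for Markov games with any number of players and arbitrary real rewards and transition probabilities. There are finitely many equilibria at every temperature, and only finitely many temperatures admit a degenerate one. Both numbers are bounded in terms of the size of the game alone. It follows that linear convergence in potential games needs no lower bound on the temperature.

To see why transcendence matters, take a normal-form game. At a logit equilibrium, the logarithms of the probability ratios are polynomials in the probabilities, divided by $\tau$. Ax's theorem forbids such relations along a curve, unless $\tau$ varies and is transcendental over the probabilities. In that case we may substitute $1/\tau=0$ into every algebraic identity that holds on the curve, and after this substitution nothing is degenerate.

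Markov games pose two further difficulties. Their equilibrium equations contain the entropies of future states, which are themselves transcendental. Moreover, these entropies continue to act as rewards when $1/\tau=0$. We overcome the first difficulty by showing that the entropies add no more transcendence than the normalization of the probabilities removes. For the second, we combine reward shaping with analytic continuation.

All results are unconditional except Theorem 9, which uses Schanuel's conjecture to locate the rational exceptional temperatures.

**Related Work.** For unregularized Markov games, generic finiteness and regularity are due to Haller and Lagunoff (2000) and Doraszelski and Escobar (2010). Ax's theorem was used by Wang (2026) to show that homoscedastic Gaussian mixtures have finitely many modes. Okuno (2026) and Améndola and Rodriguez (2026) extended this to all Gaussian mixtures. The idea of excluding a curve of solutions by Ax's theorem comes from that line of work, and finiteness for normal-form games needs little more. The treatment of entropy terms and the regularity results require further arguments. Kojelis and Lutz (2026) prove algebraic independence results for graph neural networks by matching Schanuel's lower bound against the number of generators of a field that contains the exponents. Section 4 uses a count of this kind. Lemma 7 is a form of the known fact that a soft-optimal policy determines the reward up to shaping (Cao et al., 2021). Finally, convergence of deterministic ascent methods to a single point can also be derived from the Łojasiewicz inequality (Absil et al., 2005), but that argument alone does not give a linear rate.

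## 2 Preliminaries

**Transcendence.** We write $\mathsf{trdeg}_F(K)$ for the transcendence degree of a field $K$ over a subfield $F$. An *arc* is a real analytic map defined on an open interval. The field generated by the coordinates of an arc is formed inside the field of meromorphic functions on that interval. We need the following case of Theorem 3 of Ax (1971).

**Theorem 1** (Ax). *Let $z_1,\dots,z_\ell$, with $\ell\ge1$, be real analytic functions on an interval such that no non-trivial $\mathbb Q$-linear combination of them is constant. Then $\mathsf{trdeg}_{\mathbb R}\,\mathbb R(z_1,\dots,z_\ell,e^{z_1},\dots,e^{z_\ell})\ge\ell+1$.*

The corresponding statement about numbers is open.

**Conjecture 2** (Schanuel). *If $z_1,\dots,z_\ell\in\mathbb C$ are linearly independent over $\mathbb Q$, then $\mathsf{trdeg}_{\mathbb Q}\,\mathbb Q(z_1,\dots,z_\ell,e^{z_1},\dots,e^{z_\ell})\ge\ell$.*

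**Real Geometry.** The next result is from Khovanskii (1991); see also Section 3 of Gabrielov and Vorobjov (2004).

**Theorem 3** (Khovanskii). *Let $W\subseteq\mathbb R^p$ be defined by finitely many polynomial equations and strict inequalities in $x_1,\dots,x_p,e^{x_1},\dots,e^{x_p}$. Then $W$ has finitely many connected components. If only equations of degree at most $\delta$ are used, there are at most $2^{p^2}(2p\delta)^{O(p)}$ components.*

If such a set $W$ is infinite, it therefore has a non-isolated point. By the curve selection lemma (Łojasiewicz, 1965), it then contains a non-constant arc.

We also use standard facts about a non-empty semialgebraic set $X$; see Bochnak et al. (1998). It contains an analytic submanifold of dimension $\dim X$, and its Zariski closure has the same dimension. Hence $\mathsf{trdeg}_{\mathbb R}\,\mathbb R(x)\le\dim X$ for every arc $x$ in $X$. If $X$ is defined over the field $\mathbb A$ of real algebraic numbers, then $\mathsf{trdeg}_{\mathbb A}\,\mathbb A(x)\le\dim X$ for every point $x\in X$.

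**Policies.** Fix $k$ *blocks*, each with a finite non-empty set of actions, and let $m$ be the number of pairs $(b,a)$ of a block and one of its actions. Let $\Delta\subseteq\mathbb R^m$ be the set of vectors with positive entries that sum to $1$ in each block, and fix a *reference policy* $\rho\in\Delta$. Define linear maps $E_\pi:\mathbb R^m\to\mathbb R^k$ and $J:\mathbb R^k\to\mathbb R^m$ by
$$(E_\pi v)(b)=\sum_a\pi(b,a)\,v(b,a),\qquad (Jw)(b,a)=w(b).$$
Then $E_\pi J=I$ for $\pi\in\Delta$. Vectors of the form $Jw$ are called *block constants*. With logarithms and quotients taken entrywise, set
$$z(\pi)=\log(\pi/\rho),\qquad \mathsf{kl}(\pi)=E_\pi z(\pi),\qquad \sigma(y)(b,a)=\frac{\rho(b,a)e^{y(b,a)}}{\sum_{a'}\rho(b,a')e^{y(b,a')}}.$$
Thus $\mathsf{kl}(\pi)$ lists the Kullback–Leibler divergences of $\pi$ from $\rho$, block by block. It is bounded on $\Delta$.

We write tangent vectors to $\Delta$ at $\pi$ as entrywise products $\pi\odot v$ with $v\in T_\pi:=\ker E_\pi$. In this direction, $z$ has derivative $v$ and $\mathsf{kl}$ has derivative $E_\pi(z(\pi)\odot v)$.

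**Logit Systems.** Let $q(\pi,h)$ be a vector of $m$ polynomials in $h\in\mathbb R^k$ whose coefficients are rational functions of $\pi$ with denominators that do not vanish on $\Delta$. Its *logit system* is the equation
$$\pi=\sigma\big(q(\pi,\mathsf{kl}(\pi))\big),\qquad\pi\in\Delta.\tag{1}$$
This says that $z(\pi)-q$ is a block constant. Applying $E_\pi$ identifies the constant, so (1) is equivalent to
$$z(\pi)=\zeta(\pi,\mathsf{kl}(\pi)),\qquad\text{where }\ \zeta(\pi,h)=q(\pi,h)+J\big(h-E_\pi q(\pi,h)\big).\tag{2}$$
A solution is *regular* if $1$ is not an eigenvalue of the derivative of the right-hand side of (1). This is the nondegeneracy required by the implicit function theorem. Define an $m\times m$ matrix $M(\pi,h)$ and a determinant $D(\pi,h)$ by
$$Mv=(I-JE_\pi)\Big(\partial_\pi q\,[\pi\odot v]+\partial_hq\,[E_\pi(\zeta\odot v)]\Big),\qquad D=\det(I-M).\tag{3}$$
By the chain rule, the derivative at a solution $\pi$ is the restriction of $M(\pi,\mathsf{kl}(\pi))$ to $T_\pi$. Since $M$ takes values in $T_\pi$, the solution is regular if and only if $D(\pi,\mathsf{kl}(\pi))\ne0$.

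**Markov Games.** A *Markov game* has $N$ players, finitely many states, a finite action set for each player at each state, real rewards $R_i(s,\mathbf a)$, transition probabilities, and a discount factor $\gamma\in[0,1)$. A *normal-form game* has one state and $\gamma=0$. The blocks are the pairs $(i,s)$ of a player and a state. At temperature $\tau>0$, the value of a stationary policy profile $\pi$ to player $i$ is
$$U_i^\pi(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\big(R_i(s_t,\mathbf a_t)-\tau\,\mathsf{kl}(\pi)(i,s_t)\big)\;\Big|\;s_0=s\Big].$$
We call $\pi$ a *$\tau$-equilibrium* if no player can raise their value at any state by changing their own policy. If $\rho$ is uniform and the action sets do not depend on the state, the regularizer is the usual entropy bonus up to a constant.

Put $\beta=1/\tau$. Suppose that player $i$ takes action $a$ at $s$ while the others follow $\pi$. Let $r(\pi)(i,s,a)$ be the expected reward of $i$, and let $(P_\pi w)(i,s,a)$ be the expectation of $w(i,s')$ at the next state $s'$. The vector $r(\pi)$ and the row-stochastic matrix $P_\pi$ are polynomial in $\pi$, and
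$$\beta U^\pi=(I-\gamma E_\pi P_\pi)^{-1}\big(\beta E_\pi r(\pi)-\mathsf{kl}(\pi)\big).$$
A policy in a regularized Markov decision process is optimal exactly when it is the logit response to its own action values (Geist et al., 2019). The $\tau$-equilibria are therefore the solutions of the logit system with
$$q(\pi,h,\beta)=\beta r(\pi)+\gamma P_\pi(I-\gamma E_\pi P_\pi)^{-1}\big(\beta E_\pi r(\pi)-h\big).\tag{4}$$
A temperature is *exceptional* if some equilibrium at that temperature is not regular.

## 3 Removing the Genericity Assumption

Our main result is the following.

**Theorem 4.** *For every Markov game and every reference policy,*

*(i) there are at most $2^{O(m^2)}$ equilibria at each temperature $\tau>0$;*

*(ii) there are at most $2^{O(m^2)}$ exceptional temperatures;*

*(iii) over each open interval of non-exceptional temperatures, the equilibria form a fixed odd number of disjoint analytic branches.*

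*The implied constants are absolute.*

A small example shows that the exceptions in (ii) cannot be avoided. Let two players choose between two actions and receive reward $1$ if they agree and $0$ otherwise. Let $\rho$ be uniform, and let $x$ and $y$ be the differences between the two action probabilities of each player. The equilibrium equations are $x=\tanh(y/2\tau)$ and $y=\tanh(x/2\tau)$, so $\tau=1/2$ is exceptional. The example also shows that (i) does not follow from strong convexity of the regularizer. With the penalty $\frac12\|\pi_i\|^2$ in place of the divergence, every profile with $x=y$ is an equilibrium.

We begin with a lemma about arbitrary arcs of policies. Let $(\pi,\lambda)$ be an arc in $\Delta\times\mathbb R$. Let $\Gamma$ be the group of all $u\in\mathbb Z^m$ for which $\langle u,z(\pi(t))\rangle$ does not depend on $t$, and let $L\subseteq\mathbb R^m$ be the orthogonal complement of $\Gamma$. If $c$ is any one value of $z(\pi(t))$, then all values lie in $c+L$. Set
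$$\ell=\dim L,\qquad n=\min_t\ \dim(L\cap T_{\pi(t)}).$$

**Lemma 5.** *Suppose that $(\pi,\lambda)$ is non-constant and that the entries of $z(\pi)$ lie in the field $\mathbb R(\pi,\mathsf{kl}(\pi),\lambda)$. Then*

1. *$\mathsf{trdeg}_{\mathbb R}\,\mathbb R(\pi)=n$;*
2. *if a polynomial $f$ with coefficients in $\mathbb R(\pi)$ satisfies $f(\mathsf{kl}(\pi),\lambda)=0$, then $f(E_\pi y,\lambda')=0$ for all $y\in c+L$ and all $\lambda'\in\mathbb R$.*

*Proof.* Let $K=\mathbb R(\pi)$, and let $L_K\subseteq K^m$ be the subspace orthogonal to $\Gamma$. The rank of a matrix of analytic functions is its largest pointwise rank. Hence $L_K\cap\ker E_\pi$ has dimension $n$ over $K$, and $E_\pi L_K$ has dimension $\ell-n$.

The derivations of $K$ that vanish on $\mathbb R$ form a $K$-vector space of dimension $\mathsf{trdeg}_{\mathbb R}K$. Send such a derivation $\partial$ to the vector $v=\partial\pi/\pi\in K^m$. This map is linear, and it is injective because the entries of $\pi$ generate $K$. For $u\in\Gamma$, the monomial $\prod_j\pi_j^{u_j}$ is constant, so $\langle u,v\rangle=0$. The block sums of $\pi$ are constant as well, so $E_\pi v=0$. Thus $v\in L_K\cap\ker E_\pi$, which gives
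$$\mathsf{trdeg}_{\mathbb R}K\le n.\tag{5}$$

Next choose a basis $w_1,\dots,w_{\ell-n}$ of $E_\pi L_K$. Since $z(\pi)$ takes values in $c+L$, there are meromorphic functions $x_j$ with
$$\mathsf{kl}(\pi)=E_\pi c+\sum_{j=1}^{\ell-n}x_jw_j.$$
By hypothesis, the field $K'=K(x_1,\dots,x_{\ell-n},\lambda)$ contains the entries of $z(\pi)$. It also contains their exponentials $\pi_j/\rho_j$. Modulo constants, the entries of $z(\pi)$ span a $\mathbb Q$-vector space of dimension $m-\operatorname{rank}\Gamma=\ell$. If $\ell\ge1$, Theorem 1 gives $\mathsf{trdeg}_{\mathbb R}K'\ge\ell+1$. If $\ell=0$, then $\pi$ is constant and $\lambda$ is not, so the same bound holds.

But $K'$ is generated over $K$ by $\ell-n+1$ elements. Therefore (5) is an equality, and these elements are algebraically independent over $K$. This proves Point 1. For $f$ as in Point 2, it follows that $f(E_\pi c+\sum_jX_jw_j,\Lambda)$ is the zero polynomial in the indeterminates $X_j$ and $\Lambda$. Each pair $(E_\pi y,\lambda')$ is obtained by substituting elements of $K$ for them. $\square$

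Lemma 5 already gives finiteness in full generality. It also gives regularity whenever a parameter multiplies the whole of $q$.

**Proposition 6.**

1. *Every logit system has finitely many solutions.*
2. *Let $q_\lambda(\pi,h)=\lambda\,p(\pi,h,\lambda)/g(\pi,\lambda)$, where $p$ is a vector of polynomials and $g$ is a polynomial with $g(\pi,0)=1$. Let $\mathcal I$ be an open interval such that $g$ has no zero on $\Delta\times\mathcal I$. Then only finitely many $\lambda\in\mathcal I$ admit a non-regular solution of the logit system of $q_\lambda$.*

*Proof.* Substitute $\pi=\rho\odot e^z$ and clear denominators. The set of solutions in Point 1, and the set of non-regular pairs $(\pi,\lambda)$ in Point 2, then have the form required by Theorem 3. It suffices to show that neither contains a non-constant arc. By (2), such an arc would satisfy the hypothesis of Lemma 5, where for Point 1 we take $\lambda\equiv0$.

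For Point 1, the polynomial $f(h,\lambda)=\lambda$ vanishes on the arc but not at $\lambda'=1$, contradicting the lemma. For Point 2, formula (3) shows that each entry of $M$ is $\lambda/g^2$ times a polynomial. Thus $f=g^{2m}D$ is a polynomial that vanishes on the arc and equals $1$ at $\lambda'=0$, again a contradiction. $\square$

Point 2 covers normal-form games, with $\lambda=\beta$. It does not cover (4) for a fixed $\gamma>0$, because the term in $h$ survives at $\beta=0$. However, (4) is linear in the pair $(h,\beta)$. Hence so are $\zeta$ and $\partial_\pi q$, while $\partial_hq$ depends only on $\pi$. It follows that
$$M(\pi,h,\beta)\text{ is linear in }(h,\beta),\qquad\text{and so}\qquad D(\pi,0,0)=1.\tag{6}$$
We would therefore like to take $y=0$ in Lemma 5, and for this we must prove that $0\in c+L$.

Fix $\pi_0\in\Delta$ and let
$$B=J-\gamma P_{\pi_0},\qquad S=\operatorname{im}B.$$
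The elements of $S$ are the shaping terms of the decision processes that the players face against $\pi_0$. For *every* $\pi\in\Delta$, the matrix $E_\pi B=I-\gamma E_\pi P_{\pi_0}$ is invertible, since $E_\pi P_{\pi_0}$ is row-stochastic. Hence $\mathbb R^m=S\oplus T_\pi$ for every $\pi$. Let $\Pi=B(E_{\pi_0}B)^{-1}E_{\pi_0}$ be the projection onto $S$ along $T_{\pi_0}$.

With $w=(E_{\pi_0}B)^{-1}h$, equations (4) and (2) give $q(\pi_0,h,0)=-\gamma P_{\pi_0}w$ and $\zeta(\pi_0,h,0)=Bw$. Consequently,
$$\zeta(\pi_0,E_{\pi_0}y,0)=\Pi y\qquad\text{for all }y\in\mathbb R^m.\tag{7}$$

**Lemma 7.** *The map $\varphi:\Delta\to\mathbb R^m/S$ given by $\varphi(\pi)=z(\pi)+S$ is an analytic diffeomorphism.*

*Proof.* Let $y\in\mathbb R^m$. The vector $y-Bw$ is of the form $z(\pi)$ with $\pi\in\Delta$ if and only if
$$w(b)=\log\sum_a\rho(b,a)\exp\big(y(b,a)+\gamma(P_{\pi_0}w)(b,a)\big)\qquad\text{for all }b.$$
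The right-hand side is a $\gamma$-contraction in the maximum norm, so there is exactly one such $w$. Hence $\varphi$ is bijective. Its derivative at $\pi$ sends $v\in T_\pi$ to $v+S$, and this is invertible because $\mathbb R^m=S\oplus T_\pi$. $\square$

The next lemma carries identities from a sufficiently large set of policies to the reference policy.

**Lemma 8.** *Let $L\subseteq\mathbb R^m$ be a subspace with $\Pi L\subseteq L$. Let $X\subseteq\Delta$ be a non-empty semialgebraic set with $z(X)\subseteq L+S$ and $\dim X\ge\dim(L\cap T_{\pi_0})$. Then every analytic function on $\Delta$ that vanishes on $X$ vanishes at $\rho$.*

*Proof.* From $\Pi L\subseteq L$ we get $L=(L\cap S)\oplus(L\cap T_{\pi_0})$. By Lemma 7, the set $Z=\varphi^{-1}((L+S)/S)$ is therefore a connected analytic submanifold of dimension $\dim(L\cap T_{\pi_0})$. It contains $X$, and it contains $\rho$ because $z(\rho)=0$. Since $X$ contains a submanifold of dimension at least $\dim Z$, it has non-empty interior in $Z$. By the identity theorem, the function vanishes on all of $Z$. $\square$

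*Proof of Theorem 4.* Finiteness in (i) is Point 1 of Proposition 6.

For (ii), let $W$ be the set of all $(\pi,\beta)\in\Delta\times\mathbb R$ such that $\pi$ is a non-regular solution of the system given by (4). Assume that $W$ is infinite. Then it contains a non-constant arc $(\pi,\beta)$, and Lemma 5 applies with $\lambda=\beta$. Take $\Gamma,L,c,n$ as defined there. Choose a point $\pi_0$ of the arc with $\dim(L\cap T_{\pi_0})=n$, and form $S$ and $\Pi$ at $\pi_0$.

Consider $D(\pi,h,\beta)$ and the expressions $\langle u,\zeta(\pi,h,\beta)-c\rangle$ for $u\in\Gamma$. They are polynomials in $(h,\beta)$ over $\mathbb R(\pi)$ that vanish on the arc, and their coefficients have no poles. Apply Point 2 of Lemma 5 with $\lambda'=0$ and evaluate at $\pi_0$. Using (7), we obtain
$$D(\pi_0,E_{\pi_0}y,0)=0\quad\text{and}\quad\Pi y\in c+L\qquad\text{for all }y\in c+L.\tag{8}$$
The second condition implies $\Pi L\subseteq L$ and $c\in\Pi c+L\subseteq S+L$.

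Now let $X=\{\pi'\in\Delta\mid z(\pi')\in c+L\}$. This set is semialgebraic, because it is defined by the equations $\prod_j(\pi'_j/\rho_j)^{u_j}=e^{\langle u,c\rangle}$ for $u$ in a basis of $\Gamma$. It contains the arc $\pi$, so $\dim X\ge n$ by Point 1 of Lemma 5. Also $z(X)\subseteq L+S$. Lemma 8, applied to the functions $\pi'\mapsto\langle u,z(\pi')-c\rangle$, gives $\langle u,c\rangle=0$ for all $u\in\Gamma$. Hence $0\in c+L$. Taking $y=0$ in (8) contradicts (6). Thus $W$ is finite.

For the bounds, note that $N\le k\le m$. After clearing the denominator $\det(I-\gamma E_\pi P_\pi)$, both $W$ and the set of $\tau$-equilibria are defined by equations of degree $m^{O(1)}$ in $z$, $e^z$ and $\beta$. Their components are points, so Theorem 3 bounds their sizes by $2^{O(m^2)}$.

For (iii), observe that $q(\pi,\mathsf{kl}(\pi),\beta)$ is bounded on $\Delta$, locally uniformly in $\beta$. The right-hand side of (1) therefore maps $\Delta$ into the interior of a compact convex subset of $\Delta$. At a non-exceptional temperature, each fixed point has index $\pm1$ and the indices sum to $1$, so their number is odd. By compactness and the implicit function theorem, the equilibria form a finite analytic covering of the interval of temperatures. Such a covering is a disjoint union of branches. $\square$

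The last step of (ii) used that $\rho$ is a probability vector, and this is essential. Suppose that we use the plain entropy bonus and let the number of actions depend on the state. Then (i) still holds, since the difference can be absorbed into the rewards, but (ii) can fail. Remove the rewards from our two-player example. Let agreement lead, for one step, to a state with eight actions per player, and let all other transitions lead to an absorbing state with one action. Agreement is now worth $\gamma\tau\log8$. For $\gamma=2/\log8$, the uniform equilibrium is non-regular at every temperature.

## 4 The Transcendence of Exceptional Temperatures

Theorem 4 does not say whether a given temperature, such as $0.1$, is exceptional. For games with algebraic data, Schanuel's conjecture gives a sufficient condition for regularity that requires no equilibrium computation. Let $M_0=M(\rho,0,1)$ be the matrix (3) for the system (4), evaluated at $\pi=\rho$, $h=0$ and $\beta=1$. In a normal-form game it is the centered payoff Jacobian at the reference policy,
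$$M_0v=(I-JE_\rho)\,\partial r(\rho)[\rho\odot v].$$
In the coordination game of Section 3, its non-zero eigenvalues are $\pm1/2$.

**Theorem 9.** *Assume Schanuel's conjecture. Suppose that the rewards, transition probabilities, discount factor and reference policy of a Markov game are algebraic. Then every exceptional temperature is transcendental or an eigenvalue of $M_0$.*

*Proof.* Let $\tau=1/\beta$ be algebraic and let $\pi_0$ be a non-regular $\tau$-equilibrium. Let $\Gamma$ be the group of integer vectors orthogonal to $z(\pi_0)$, and let $L$ be its orthogonal complement. Put $\ell=\dim L$, $n=\dim(L\cap T_{\pi_0})$ and $K=\mathbb A(\pi_0)$.

For $u\in\Gamma$, the monomial $\prod_j\pi_{0,j}^{u_j}=\prod_j\rho_j^{u_j}$ lies in $\mathbb A$. The derivation argument for (5), with $\mathbb A$ in place of $\mathbb R$, thus gives $\mathsf{trdeg}_{\mathbb A}K\le n$. Choose a basis $w_1,\dots,w_{\ell-n}\in K^k$ of $E_{\pi_0}L$, and write $\mathsf{kl}(\pi_0)=\sum_jx_jw_j$ with real $x_j$.

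By (2), the field $K(x_1,\dots,x_{\ell-n})$ contains the entries of $z(\pi_0)$ and their exponentials. These entries span a $\mathbb Q$-vector space of dimension $\ell$. By Schanuel's conjecture, the field has transcendence degree at least $\ell$. Hence $\mathsf{trdeg}_{\mathbb A}K=n$, and the $x_j$ are algebraically independent over $K$. Every polynomial over $K$ that vanishes at $\mathsf{kl}(\pi_0)$ therefore vanishes on $E_{\pi_0}L$. In particular,
$$D(\pi_0,E_{\pi_0}y,\beta)=0\quad\text{and}\quad\zeta(\pi_0,E_{\pi_0}y,\beta)\in L\qquad\text{for all }y\in L.$$
Subtract the case $y=0$ from the second condition. By linearity of $\zeta$ and (7), we obtain $\Pi L\subseteq L$. The first condition with $y=0$ shows that $\pi_0$ belongs to
$$X=\{\pi\in\Delta\mid z(\pi)\in L,\ D(\pi,0,\beta)=0\}.$$
This set is semialgebraic over $\mathbb A$, so $\dim X\ge\mathsf{trdeg}_{\mathbb A}K=n$. Lemma 8 yields $D(\rho,0,\beta)=0$. By (6), this means $\det(I-\beta M_0)=0$, so $\tau$ is an eigenvalue of $M_0$. $\square$

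## 5 Learning Dynamics

A normal-form game is a *potential game* if there is a function $\Phi$ of the action profile such that, for each $i$, the difference $R_i-\Phi$ does not depend on the action of $i$. Replacing every $R_i$ by $\Phi$ changes $r(\pi)$ by a block constant and leaves the map in (1) unchanged.

We treat these games together with *cooperative Markov games*, in which the players share both the reward $R$ and the regularizer, as in Liu et al. (2024). The common value $U^\pi$ is now the expected discounted sum of $R(s_t,\mathbf a_t)-\tau\sum_j\mathsf{kl}(\pi)(j,s_t)$. Let $\bar P_\pi$ be the state transition matrix under $\pi$, let $\bar R(\pi)$ be the vector of expected rewards, and put $\bar h(s)=\sum_jh(j,s)$. The other players' divergences at the current state do not depend on one's own action. So the equilibria are the solutions of the logit system with
$$q=\beta r(\pi)+\gamma P_\pi V,\qquad V(i,\cdot)=(I-\gamma\bar P_\pi)^{-1}\big(\beta\bar R(\pi)-\bar h\big)\ \text{ for all }i.\tag{9}$$
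Exceptional temperatures of a cooperative game refer to this system.

**Proposition 10.** *A cooperative Markov game has finitely many equilibria for every $\tau$ and $\gamma$. For $\gamma=0$, and for all but finitely many other $\gamma$, only finitely many temperatures are exceptional.*

*Proof.* The first statement is Point 1 of Proposition 6. Fix $\kappa\ge0$ and put $\gamma=\kappa\beta$. Then (9) has the form required in Point 2, with $\lambda=\beta$, $g=\det(I-\kappa\beta\bar P_\pi)$ and $\mathcal I=\{\beta>0\mid\kappa\beta<1\}$. The case $\kappa=0$ settles $\gamma=0$.

In general, the set of exceptional pairs $(\beta,\gamma)$ meets each ray from the origin in a finite set. It is definable in the real exponential field, hence measurable, and it is null by Fubini's theorem. By Wilkie (1996), every definable subset of $\mathbb R$ is a finite union of points and intervals. The set of $\gamma$ that admit an interval of exceptional $\beta$ is definable and null, and thus finite. For every other $\gamma$, the exceptional $\beta$ form a definable set containing no interval, which is finite. $\square$

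Entropy-regularized *independent natural policy gradient* with step size $\alpha\in(0,1]$ is the iteration
$$\pi^{t+1}=\sigma\big((1-\alpha)\,z(\pi^t)+\alpha\,q(\pi^t,\mathsf{kl}(\pi^t))\big).\tag{10}$$
In potential games with uniform $\rho$, it is the algorithm of Cen et al. (2022). We also consider *sequential logit response* in potential games, where in each round the players switch in turn to their regularized best responses. For uniform $\rho$, this is coordinate ascent mean-field inference for the distribution proportional to $e^{\Phi/\tau}$.

**Theorem 11.** *For every cooperative Markov game, every $\tau>0$ and every $\pi^0\in\Delta$, there is an $\alpha_0>0$ such that (10) converges to an equilibrium $\pi^*$ whenever $\alpha\le\alpha_0$. If $\tau$ is not exceptional, then*
$$\|\pi^t-\pi^*\|\le C\theta^t\qquad\text{for some }C>0\text{ and }\theta\in(0,1).$$
*In a potential game one may take $\alpha_0=\tau/(\tau+N\|\Phi\|_\infty)$, and both conclusions also hold for sequential logit response.*

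The proof is in the appendix. The constants $C$ and $\theta$ may depend on the game, the temperature, the step size and $\pi^0$. The exceptions are again necessary. In the coordination game at $\tau=1/2$, the log-odds $\xi$ of a symmetric non-uniform profile evolve by
$$\xi\mapsto(1-\alpha)\xi+2\alpha\tanh(\xi/2)=\xi-\alpha\xi^3/12+O(\xi^5),$$
and decay only like $t^{-1/2}$.

Theorem 4 also supplies the hyperbolicity assumed by Hofbauer and Sandholm (2002), in the case of logit choice. At an equilibrium, the dynamics $\dot\pi=\sigma(\beta r(\pi))-\pi$ have linearization $M-I$ on $T_\pi$. In a potential game this map has real eigenvalues, by equation (12) in the appendix. Hence all rest points are hyperbolic at all but finitely many temperatures.

## 6 Conclusions

We have shown that entropy regularization gives every Markov game the equilibrium structure previously known for generic games: finitely many equilibria at each temperature, all of them regular outside a finite set of temperatures. This yields linear convergence of standard learning rules in settings with many equilibria. Several questions remain. Can the bounds $2^{O(m^2)}$ be lowered to $2^{O(m\log m)}$? Can Theorem 9 be proved without Schanuel's conjecture? How close to singular can an equilibrium be at a randomly chosen temperature? An answer to the last question would quantify the asymptotic rate in Theorem 11.

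## Appendix

### A Proof of Theorem 11

We use the standard ascent argument for the regularized potential; compare Cen et al. (2022). Fix a distribution $\mu$ on the states with least entry $\mu_{\min}>0$, and let $F(\pi)=\sum_s\mu(s)U^\pi(s)$. Gradients are taken within the affine hull of $\Delta$. We abbreviate $q(\pi,\mathsf{kl}(\pi))$ to $q$ and $z(\pi)$ to $z$, and write $\langle\cdot,\cdot\rangle_{i,s}$ for the inner product on the block $(i,s)$.

**Claim 12.** *The critical points of $F$ are the equilibria, and the Hessian of $F$ is non-singular at every regular equilibrium.*

*Proof.* Differentiating the Bellman equation for $U^\pi$ in a tangent direction $d$ gives
$$\langle\nabla F(\pi),d\rangle=\tau\sum_{i,s}\nu(s)\,\langle d,q-z\rangle_{i,s},\qquad\nu^\top=\mu^\top(I-\gamma\bar P_\pi)^{-1}.\tag{11}$$
Here $\mu_{\min}\le\nu(s)\le1/(1-\gamma)$. So the gradient vanishes exactly when $q-z$ is a block constant, that is, at equilibria. Differentiating (11) at an equilibrium in the direction $\pi\odot v$ gives
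$$\nabla^2F(\pi)[\pi\odot v',\pi\odot v]=\tau\sum_{i,s}\nu(s)\,\langle\pi\odot v',Mv-v\rangle_{i,s}\qquad(v,v'\in T_\pi).\tag{12}$$
Thus $M-I$ represents the Hessian with respect to an inner product on $T_\pi$. In particular it has real eigenvalues, and it is invertible exactly when the Hessian is non-singular. $\square$

Choose $C_0$ so that any two entries in one block differ by at most $C_0$, both for $z(\pi^0)$ and for all values of $q$ on $\Delta$. Let $\mathcal K$ be the set of $\pi\in\Delta$ for which $z(\pi)$ has this property. It is compact, convex and a product over the blocks, and both algorithms stay in it. Put $d^t=\pi^{t+1}-\pi^t$.

**Claim 13.** *Under the conditions of Theorem 11, there are $c_1,c_2>0$ such that for all $t$,*
$$F(\pi^{t+1})-F(\pi^t)\ge c_1\|d^t\|^2\qquad\text{and}\qquad\|\nabla F(\pi^t)\|\le c_2\|d^t\|.$$

*Proof.* For (10), the vector $\log\pi^{t+1}-\log\pi^t$ equals $\alpha(q-z)$ up to a block constant. The logarithm is Lipschitz on $\mathcal K$, so (11) gives the second inequality. Since $(x-y)(\log x-\log y)\ge(x-y)^2$ on $(0,1]$, it also gives
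$$\langle\nabla F(\pi^t),d^t\rangle\ge\frac{\tau\mu_{\min}}{\alpha}\|d^t\|^2.$$
The Hessian of $F$ is bounded on $\mathcal K$, and $\mathcal K$ does not depend on $\alpha$. The first inequality follows for all small $\alpha$.

For a potential game, let $\mathrm{KL}$ denote the divergence summed over the players, and put $\delta_+=\mathrm{KL}(\pi^{t+1}\|\pi^t)$ and $\delta_-=\mathrm{KL}(\pi^t\|\pi^{t+1})$. Then $\langle\nabla F(\pi^t),d^t\rangle=(\tau/\alpha)(\delta_++\delta_-)$. The first-order Taylor remainder of the regularizer is $\tau\delta_+$. By Pinsker's inequality, that of the multilinear extension of $\Phi$ has absolute value at most
$$\tfrac12\|\Phi\|_\infty\Big(\sum_i\|d_i^t\|_1\Big)^2\le N\|\Phi\|_\infty\,\delta_+.$$
For $\alpha\le\tau/(\tau+N\|\Phi\|_\infty)$, the increase of $F$ is therefore at least $(\tau/\alpha)\delta_-\ge\frac{\tau}{2\alpha}\|d^t\|^2$.

For sequential logit response, the move of player $i$ raises $F$ by $\tau\,\mathrm{KL}(\pi_i^t\|\pi_i^{t+1})\ge\frac\tau2\|d_i^t\|^2$. Directly after this move, the gradient of $F$ with respect to $\pi_i$ is zero. The profile at that moment lies in $\mathcal K$, within distance $\|d^t\|$ of $\pi^t$. Since $\nabla F$ is Lipschitz on $\mathcal K$, both inequalities follow. $\square$

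As $F$ is bounded, Claim 13 implies $d^t\to0$ and $\nabla F(\pi^t)\to0$. Every accumulation point of the iterates is thus an equilibrium, and by Proposition 10 there are finitely many of these. A sequence in a compact set with vanishing steps and finitely many accumulation points converges. Call its limit $\pi^*$.

Suppose that $\tau$ is not exceptional, and let $\varepsilon_t=F(\pi^*)-F(\pi^t)\ge0$. By Claim 12, near $\pi^*$ the norm $\|\nabla F(\pi)\|$ is at least a constant multiple of $\|\pi-\pi^*\|$. Also $F(\pi^*)-F(\pi)=O(\|\pi-\pi^*\|^2)$. With Claim 13, we obtain $c_3,c_4>0$ such that for all large $t$,
$$\varepsilon_t\ \ge\ \varepsilon_t-\varepsilon_{t+1}\ \ge\ c_3\|\pi^t-\pi^*\|^2\ \ge\ c_4\,\varepsilon_t.$$
Hence $\varepsilon_t$ decays geometrically, and so does $\|\pi^t-\pi^*\|$. $\square$
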